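\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hf}{\widehat f}
\newcommand{\tf}{\widetilde f}
\newcommand{\hh}{\widehat h}
\newcommand{\hm}{\widehat m}

\title{\textbf{The trade-off between estimation error and mode identification}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density estimates tuned for a small estimation error tend to show modes that are not there. We determine what it costs to remove them. We construct an irregular histogram that is penalized for its modes rather than its bins, and use it to correct an arbitrary pilot estimate. For every density on the real line, with a prescribed probability, the corrected estimate has no spurious modes and shows every sufficiently strong peak. If the density has $m$ modes, the Hellinger loss exceeds that of the pilot by at most a multiple of $\sqrt{m\log(n)/n}$, so the correction is asymptotically free at nonparametric rates. Uniformly over smoothness classes it is not free, whatever method is used. For $\alpha$-H\"older densities, the minimax squared Hellinger risk among estimators with at most $s$ expected spurious modes is of order $\{\log(2+n^{1/(2\alpha+1)}/s)/n\}^{2\alpha/(2\alpha+1)}$.
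\end{abstract}

\section{Introduction}

A histogram is expected to lie close to the underlying density and to show where that density has its modes. These two aims have long been known to call for different amounts of smoothing. The bin width that minimizes the $\mathbb L_2$ risk of a regular histogram is too small for mode identification (Scott, 1992). A kernel estimate with a bandwidth of the optimal order has an expected number of false modes that does not vanish (Mammen et al., 1992). These are statements about particular estimators, and they leave open whether the conflict lies in the problem itself.

Simensen, Christensen and Hjort (2025) argue that it does not. Their Bayesian irregular histogram identifies modes very well in simulations, with errors comparable to those of other automatic histograms. Some of their findings point the other way, however. Regular histograms remain more accurate for spatially homogeneous densities, and the convergence rate they prove exceeds the minimax rate by a logarithmic factor. They suggest looking for a procedure that combines the accuracy of a regular histogram with the mode identification of an irregular one.

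There is a large literature on controlling modes. Donoho (1988) showed that the number of modes admits lower, but not upper, confidence bounds. D\"umbgen and Walther (2008) give simultaneous confidence statements about increases and decreases of a density. The taut string of Davies and Kovac (2004), and the regression procedures of Davies, Kovac and Meise (2009), minimize the number of extrema within a confidence region; the rates obtained by the latter carry logarithmic factors. The essential histogram of Li et al.\ (2020) certifies those of its features that exceed a certain size, and recovers the number of modes when the density is itself a histogram. The work closest to ours is that of Riedel (1997), who selects a shape by oversmoothing and then fits a constrained spline at the optimal rate. His results are asymptotic, concern smooth regression functions with nondegenerate turning points, and do not exclude false features away from those found in the first stage. For a known number of modes, risk bounds without smoothness assumptions are given by Birg\'e (1997) and Baraud and Birg\'e (2016). To our knowledge, no earlier result preserves the risk of an arbitrary estimator while excluding spurious modes for all densities, and none bounds from below the cost of excluding them.

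This paper provides both results. We first show that the modal structure of any density can be learned at a cost of order $\log(n)/n$ per mode in squared Hellinger distance, in such a way that every reported mode is real. Imposing this structure on a pilot estimate gives an oracle inequality with leading constant one. At a fixed density with finitely many modes there is therefore no trade-off, not even in the constant of the risk. We then show that there is a trade-off in the minimax sense, and find its exact order. The logarithmic factor in the rate of Simensen et al.\ is the one that every estimator without spurious modes must pay. Every estimator that avoids this factor has, in the worst case, a polynomially growing number of spurious modes.

Section~\ref{sec:modes} defines spurious modes. Section~\ref{sec:method} describes the correction and its computation, and Section~\ref{sec:results} states the results. We close with a discussion, and give all proofs in the appendix.

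\section{Modes and spurious modes}\label{sec:modes}

Let $x_1,\ldots,x_n$ be an i.i.d.\ sample from a density $f_0$ on $\R$. Functions that agree almost everywhere are identified, and a density on an interval is extended by zero, so that boundary modes need no separate treatment. For nonnegative integrable functions we write $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$. For sets, $A<B$ means that $A$ lies to the left of $B$.

A function is \emph{unimodal} on an interval if it is nondecreasing on an initial part of the interval and nonincreasing on the rest, where either part may be empty. Call a partition of $\R$ into finitely many intervals \emph{admissible} for $g$ if $g$ is unimodal on each of them. The \emph{number of modes} $M(g)$ is the smallest size of an admissible partition, and is infinite if there is none. For a histogram, $M(g)$ is the number of maximal intervals of constancy that are higher than both neighbours.

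\begin{definition}\label{def:spurious}
A function $f$ \emph{has a peak} in an interval $W$ if there are a level $c$ and subsets $A_1<A_2<A_3$ of $W$ of positive measure such that $f>c$ on $A_2$ and $f<c$ on $A_1\cup A_3$. The \emph{number of spurious modes} $S(f_0,g)$ is the minimum, over all partitions admissible for $g$, of the number of intervals in which $f_0$ has no peak.
\end{definition}

Thus $S(f_0,g)=0$ means that the line can be divided into groups, on each of which the estimate is unimodal, so that every group contains a true peak. Unlike the peak identification (PID) loss of Davies, Gather, Nordman and Weinert (2009), this definition involves no tolerance parameter. The PID loss counts the true and estimated modes that are not matched within given tolerances, and we return to it in Corollary~\ref{cor:fixed}.

To say which peaks should be found, we also need a measure of their size. Write $F(I)=\int_I f_0$.

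\begin{definition}\label{def:strength}
The density $f_0$ has a peak of \emph{strength greater than} $\lambda$ in $W$ if there are bounded intervals $I_1<I_2<I_3$ in $W$, with averages $\mu_i=F(I_i)/|I_i|$, and a level $c$ such that $\max(\mu_1,\mu_3)<c<\mu_2$ and
\[
|I_i|\big(\sqrt{\mu_i}-\sqrt c\,\big)^2>\lambda,\qquad i=1,2,3.
\]
\end{definition}

By the Lebesgue differentiation theorem, every peak has positive strength.

\section{A mode correction for density estimators}\label{sec:method}

The procedure has a single parameter, an error probability $\delta\in(0,1)$. Put
\[
N=n+1,\qquad \tau=\frac2N\log\frac{N^4}{\delta},\qquad b=\lceil N\tau\rceil .
\]
We assume throughout that $b\le n-1$. For $\delta=n^{-2}$ this holds when $n\ge50$.

\subsection{The outline histogram}

Divide the range $\cR=[x_{(1)},x_{(n)}]$ into \emph{cells}, each made up of $b$ consecutive spacings between order statistics, with the last cell absorbing the remainder. Let $y$ vanish outside $\cR$ and be constant on each cell, with integral $v/N$ over a cell of $v$ spacings. Write $Y(I)=\int_Iy$.

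Let $\mathcal H$ be the set of functions that are constant and positive on each cell and vanish outside $\cR$. Let $h$ maximize over $\mathcal H$ the criterion
\begin{equation}\label{eq:crit}
\ell(g)-7\tau M(g),\qquad \ell(g)=\int_{\cR}(y\log g-g),
\end{equation}
with ties broken by a fixed rule. Here $\ell$ is a grouped form of the spacing likelihood of Ranneby (1984); grouping the data before a unimodal fit was proposed by Bickel and Fan (1996). The penalty counts modes only, so that steps along a monotone stretch are free.

We call the maximal intervals of constancy of $h$ in $\cR$ its \emph{bins}. Put $\hm=M(h)$, and let $B_1<\cdots<B_{2\hm-1}$ be the bins at which $h$ has a local extremum. Odd indices belong to maxima and even indices to minima. Let $B_0$ and $B_{2\hm}$ be the half-lines to the left and right of $\cR$. For $1\le j\le2\hm-1$, let $V_j$ be the interval lying strictly between $B_{j-1}$ and $B_{j+1}$, and define for $c>0$
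\[
Q_j(c)=\begin{cases}V_j\cap\{h\ge c\},&j\text{ odd},\\ V_j\cap\{h\le c\},&j\text{ even},\end{cases}
\qquad G_j(c)=\int_{Q_j(c)}\Big(h\log\frac hc-h+c\Big).
\]
This is a likelihood analogue of the excess mass of M\"uller and Sawitzki (1991). As $c$ moves from the height of $B_j$ towards $0$ for odd $j$, or towards $\infty$ for even $j$, the function $G_j$ increases continuously and strictly from $0$ to $\infty$. Hence there is a unique level $c_j$ with
\[
G_j(c_j)=3\tau .
\]
The interval $Q_j=Q_j(c_j)$ is called the $j$th \emph{plateau}. Lemma~\ref{lem:outline} shows that $Q_1<\cdots<Q_{2\hm-1}$. The \emph{outline histogram} $\hh$ is obtained by merging the bins in each plateau, that is, by replacing $h$ with its average there.

\subsection{The corrected estimator}

Put $Q_0=B_0$ and $Q_{2\hm}=B_{2\hm}$. Let $\cC$ be the convex cone of nonnegative functions which, for $0\le j<2\hm$, are monotone on the convex hull of $Q_j\cup Q_{j+1}$: nondecreasing for even $j$ and nonincreasing for odd $j$. Its members are constant on each plateau, and rise and fall together with $\hh$.

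Let the \emph{pilot} $\tf$ be any square integrable density. It may depend on the same data in any way. With $\Pi$ denoting the $\mathbb L_2$ projection onto $\cC\cap\mathbb L_2$, the \emph{corrected estimator} is
\begin{equation}\label{eq:est}
\hf=\Big(1-\frac1n\Big)\Pi\tf+\frac1n\,\frac{\hh}{\int\hh}.
\end{equation}
Projection is a standard way of imposing a given shape on a smoother (Mammen et al., 2001); what matters here is the choice of the cone. By Lemma~\ref{lem:proj}, $\hf$ is a density. The second term in \eqref{eq:est} only breaks ties. It ensures that $M(\hf)=\hm$, with \emph{modal intervals} exactly $Q_1,Q_3,\ldots,Q_{2\hm-1}$, whatever the pilot.

\subsection{Computing the estimator}

One pass of the pool-adjacent-violators algorithm from a given cell yields the best monotone fit of a given direction on every interval starting there (Stout, 2008). Dynamic programming over alternating pieces then maximizes \eqref{eq:crit} exactly in $\mathcal O\{(n/b)^2\}$ operations once the cells are formed; see Arias-Castro and Jiang (2022) for a related algorithm. If $\tf$ is a histogram, then $\Pi\tf$ is a weighted isotonic regression on its bins, refined at the endpoints of the plateaus. The corrected estimator is then again a histogram.

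\section{Main results}\label{sec:results}

\subsection{A guarantee for every density}

The cost of the correction is governed by how well $f_0$ can be approximated with few modes. Define
\[
\omega^2(f_0)=\inf_g\big\{d_H^2(f_0,g)+\tau M(g)\big\},
\]
where $g$ ranges over all nonnegative integrable functions. In particular $\tau\le\omega^2(f_0)\le\tau M(f_0)$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. For every density $f_0$ on $\R$ there is an event of probability at least $1-\delta$ on which, simultaneously for all pilots $\tf$:
\begin{enumerate}
\item[$(i)$] $S(f_0,\hf)=0$ and $M(\hf)\le M(f_0)$.
\item[$(ii)$] Every interval in which $f_0$ has a peak of strength greater than $340\tau$ contains a modal interval of $\hf$.
\item[$(iii)$] The loss satisfies
\[
d_H(f_0,\hf)\le d_H(f_0,\tf)+C\omega(f_0).
\]
If $f_0$ is bounded, then also $\|f_0-\hf\|_2\le\|f_0-\tf\|_2+C\|f_0\|_\infty^{1/2}\omega(f_0)$.
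\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{app:main}. No assumption is made on the smoothness, support or number of modes of $f_0$. The threshold in $(ii)$ has the same order as the detection boundary for narrow features in D\"umbgen and Walther (2008) and Li et al.\ (2020), although our constant is far from sharp.

The remainder in $(iii)$ does not charge for estimating the monotone stretches between the modes. Doing so would cost a term of order $n^{-2/3}$ in squared distance even for one mode, as in the bounds of Baraud and Birg\'e (2016). Such a term would alter the risk constant of a histogram pilot and destroy the rate of a kernel pilot.

\begin{corollary}\label{cor:fixed}
Let $\delta=n^{-2}$, and suppose that $M(f_0)=m<\infty$. Then, for every pilot estimator,
\[
\big\{\E\,d_H^2(f_0,\hf)\big\}^{1/2}\le\big\{\E\,d_H^2(f_0,\tf)\big\}^{1/2}+C\sqrt{m\log(n)/n}.
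\]
Suppose further that the modes are $m$ points, meaning that $f_0$ has a peak in every neighbourhood of each. Then the PID risk of $\hf$ is $\mathcal O(1/n)$ for every fixed choice of tolerances.
\end{corollary}

Whenever the risk of the pilot is of larger order than $\log(n)/n$, the correction multiplies it by at most $1+o(1)$. Taking the best regular histogram as the pilot gives a histogram of the kind sought by Simensen et al.: it is asymptotically at least as accurate as the pilot, and its PID risk vanishes. Infinite peaks, such as those of the $\mathrm{Chisq}(1)$ and $\mathrm{Beta}(1/2,1/2)$ densities, are covered.

\subsection{The minimax trade-off}

Fix $\alpha,L>0$ and put $d=\lceil\alpha\rceil-1$. Let $\cF_\alpha$ consist of the densities on $[0,1]$ with $1/2\le f\le3/2$ and $|f^{(d)}(x)-f^{(d)}(x')|\le L|x-x'|^{\alpha-d}$ there. For a class $\cF$ and a budget $s$ of spurious modes, define
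\[
R_n(\cF,s)=\inf\Big\{\sup_{f_0\in\cF}\E\,d_H^2(f_0,\hf)\ :\ \sup_{f_0\in\cF}\E\,S(f_0,\hf)\le s\Big\},
\]
where $\hf$ now ranges over all density estimators. Let $R_n(\cF)$ be the unconstrained minimax risk, and put
\[
\nu_n=n^{1/(2\alpha+1)},\qquad \epsilon_n=\{n/\log(n)\}^{-\alpha/(2\alpha+1)}.
\]
The symbol $\asymp$ denotes equality up to factors depending only on $\alpha$ and $L$, for all large $n$. It is classical that $R_n(\cF_\alpha)\asymp\nu_n/n$.

\begin{theorem}\label{thm:frontier}
For every $\alpha>0$, uniformly in $s\ge1/n$,
\[
R_n(\cF_\alpha,s)\asymp\Big\{\frac{\log(2+\nu_n/s)}{n}\Big\}^{2\alpha/(2\alpha+1)}.
\]
\end{theorem}

The proof can be found in Section~\ref{app:minimax}. At one end of this curve, any estimator attaining the minimax rate has at least a constant multiple of $\nu_n$ expected spurious modes at some density in $\cF_\alpha$. For $\alpha\le1$ this is the order of the number of bins in the optimal regular histogram. At the other end, the best rate for bounded $s$ is $\epsilon_n^2$, which is the rate in Theorem~2 of Simensen et al. No prior or penalty can therefore remove their logarithmic factor and avoid spurious modes, uniformly over the class. Even a budget of $\nu_n^{0.99}$ spurious modes does not improve the order.

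Corollary~\ref{cor:fixed} and Theorem~\ref{thm:frontier} are connected through the number of true modes. Let $\cF_{\alpha,m}=\{f\in\cF_\alpha:M(f)\le m\}$.

\begin{theorem}\label{thm:transition}
For every $\alpha>0$, uniformly in $m\ge1$ and $s\in[1/n,1]$,
\[
R_n(\cF_{\alpha,m},s)\asymp R_n(\cF_{\alpha,m})+\min\Big\{\frac{m\log n}{n},\ \epsilon_n^2\Big\}.
\]
If $\alpha\ge1$, then for any sequence $m=m_n$,
\[
\frac{R_n(\cF_{\alpha,m},s)}{R_n(\cF_{\alpha,m})}\longrightarrow
\begin{cases}1&\text{if } m\log(n)/\nu_n\to0,\\ \infty&\text{if } m\log(n)/\nu_n\to\infty.\end{cases}
\]
\end{theorem}

The upper bounds are attained by correcting a nearly minimax pilot. Since the correction uses neither $\alpha$ nor $m$, it inherits any adaptivity that the pilot has.

\begin{remark}\label{rem:prob}
The lower bounds are not sensitive to the details of Definition~\ref{def:spurious}, since the spurious modes found in their proof lie in intervals on which $f_0$ is constant. The lower bound of Theorem~\ref{thm:transition} also holds under the constraint $P\{S(f_0,\hf)>0\}\le1/10$. Consequently, for $\delta=n^{-2}$, no procedure satisfying part $(i)$ of Theorem~\ref{thm:main} can satisfy part $(iii)$ with $\tau$ replaced by $o\{\log(n)/n\}$ in the definition of $\omega$.
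\end{remark}

\begin{remark}
The logarithm is paid for placing the modes, not for bounding their number. Let $\alpha\le1$ and $k=\lceil\nu_n\rceil$. In the spirit of Donoho (1988), choose a regular $k$-bin histogram with the fewest modes among those within squared Hellinger distance $k/(n\delta)$ of the empirical one. By Markov's inequality the binned version of $f_0$ is a candidate with probability at least $1-\delta$, and binning creates no modes. For fixed $\delta$, this estimator attains the minimax rate and has at most $M(f_0)$ modes with probability at least $1-\delta$.
\end{remark}

\section{Discussion}

Whether estimation error and mode identification conflict depends on how many modes the density may have. For $\alpha\ge1$ they are compatible, including the leading constant of the risk, well below $n^{1/(2\alpha+1)}/\log(n)$ modes, and incompatible well above it. The test densities of Simensen et al.\ have a fixed number of modes, and in that setting our results confirm their view.

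Several questions remain. We have not proved that their Bayes histogram is itself free of spurious modes, only that it can be corrected like any other pilot. Our numerical constants were chosen for short proofs and are very conservative, so practical use would require calibration, which we have not attempted. The correction does not preserve the smoothness of a pilot, and a mode that the pilot misses is shown only faintly by $\hf$, so $\hh$ should be displayed alongside it. Finally, the construction needs only a likelihood ratio bound for monotone alternatives, which suggests that similar results hold for regression functions and hazard rates.

\appendix
\section{Proofs}

We write $[u]_a^{a'}=\min\{\max(u,a),a'\}$. The letter $C$ denotes constants that may change from line to line. They are universal, except in Section~\ref{app:minimax}, where they may depend on $\alpha$ and $L$.

\subsection{The outline histogram}

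\begin{lemma}\label{lem:outline}
\begin{enumerate}
\item[$(a)$] The maximizer $h$ exists, and $\int_Bh=Y(B)$ for each of its bins $B$.
\item[$(b)$] If $j$ is odd and $i=j\pm1\in\{2,\ldots,2\hm-2\}$, then $c_j>c_i$. Moreover $Q_1<\cdots<Q_{2\hm-1}$ and $\hh\in\cC$, and the modal intervals of $\hh$ are the odd plateaus.
\item[$(c)$] If $h_1$ is obtained by averaging $h$ on each of any $l$ plateaus, then $M(h_1)\le\hm$ and $\ell(h_1)\ge\ell(h)-3l\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$ As a function of the cell heights, $M$ is lower semicontinuous, and $\ell\to-\infty$ when a height tends to $0$ or $\infty$. Hence a maximizer exists. A small change in the height of a bin does not change $M$, so the derivative of $\ell$ with respect to that height vanishes.

$(b)$ By symmetry let $i=j+1$, and suppose that $c_j\le c_i$. Writing $h(B)$ for the height of a bin, we have $c_j<h(B_j)$, $h(B_i)<c_i$ and $h(B_i)<h(B_j)$. We can therefore choose $c$ in both $[c_j,c_i]$ and $[h(B_i),h(B_j)]$. The set $U=Q_j(c)\cup Q_i(c)$ is an interval made up of bins and containing $B_j\cup B_i$. Let $h'=c$ on $U$ and $h'=h$ elsewhere. By $(a)$,
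\[
\ell(h)-\ell(h')=G_j(c)+G_i(c)\le6\tau .
\]
The function $h'$ is nondecreasing on $V_j\cup V_i$. Cutting the line at the right endpoints of $B_2,B_4,\ldots,B_{2\hm-2}$, except that of $B_i$, thus gives a partition admissible for $h'$. Hence $M(h')\le\hm-1$, which contradicts the optimality of $h$.

Adjacent plateaus are therefore disjoint intervals, and they are ordered because $B_j\subseteq Q_j$. On the bins between $Q_j$ and $Q_{j+1}$, the function $h$ is monotone with values strictly between $c_j$ and $c_{j+1}$, where $c_0=c_{2\hm}=0$. Its average over $Q_j$ is at least $c_j$ for odd $j$ and at most $c_j$ for even $j$. The remaining claims follow.

$(c)$ By the same description, cutting at the midpoints of $B_2,\ldots,B_{2\hm-2}$ gives a partition admissible for $h_1$. Replacing $h$ by $c_j$ on $Q_j$ lowers $\ell$ by $G_j(c_j)=3\tau$, and the average $Y(Q_j)/|Q_j|$ is the constant that maximizes $\ell$ there.
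\end{proof}

\subsection{A likelihood ratio bound}

The next lemma is the only probabilistic step in the proof of Theorem~\ref{thm:main}. It uses the cyclic lemma of Spitzer (1956), in the manner of Groeneboom and Pyke (1983). Let $p_1,\ldots,p_N$ be the $F$-masses of the $N$ intervals into which the sample divides the line.

\begin{lemma}\label{lem:lr}
There is an event $\cE$ of probability at least $1-\delta$ on which
\[
\sum_{l=i}^j\big\{\log r_l-Np_l(r_l-1)\big\}\le N\tau
\]
for all $1\le i\le j\le N$ and all monotone sequences $r_i,\ldots,r_j>0$.
\end{lemma}

\begin{proof}
For $z\in(0,\infty)^k$, let $T(z)$ be the supremum of $\sum_l\{\log r_l-z_l(r_l-1)\}$ over nonincreasing positive sequences. Let $\bar z_l$ be the slopes of the greatest convex minorant of the partial sums of $z$. The partial sums of $z-\bar z$ are nonnegative and end at zero, so summation by parts gives $\sum_l(z_l-\bar z_l)(r_l-1)\ge0$. Maximizing term by term,
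\[
T(z)\le\sum_l\kappa(\bar z_l),\qquad \kappa(u)=u-1-\log u .
\]

Let $z$ consist of independent standard exponential variables. If $A$ is the mean of $v$ of them, Chernoff's bound gives $P\{v\kappa(A)>t\}\le2e^{-t}$, and hence $\E e^{v\kappa(A)/2}\le3$. The minorant has faces of lengths $v_1,\ldots,v_q$ exactly when the corresponding block means increase and, within each block, the partial sums stay above their chord. Almost surely, exactly one cyclic shift of a block has the latter property. Given its mean, a block of length $v$ therefore has it with probability $1/v$. The blocks are independent, so symmetrizing over the $q!$ orders of their means yields
\[
\E e^{T(z)/2}\le\sum_{q\ge1}\frac1{q!}\sum_{v_1+\cdots+v_q=k}\ \prod_{i=1}^q\frac3{v_i}=\binom{k+2}2 ,
\]
the sum being the coefficient of $u^k$ in $\exp(3\sum_vu^v/v)=(1-u)^{-3}$.

We may represent $p_l$ as $z_l/(z_1+\cdots+z_N)$, where the denominator is independent of $p$. Then $\E(z_l\mid p)=Np_l$. Since $e^{T/2}$ is convex, the same moment bound holds for any $k$ consecutive terms of $Np$, in either order. By Markov's inequality, the probability that the conclusion fails is at most
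\[
2e^{-N\tau/2}\sum_{k=1}^N(N-k+1)\binom{k+2}2\le\frac{2\delta}{N^4}\binom{N+4}4\le\delta,
\]
as $N\ge3$.
\end{proof}

For an interval $J\subseteq\cR$ and a positive function $r$, put $\Lambda_J(r)=\int_J\{y\log r-f_0(r-1)\}$.

\begin{lemma}\label{lem:cells}
On $\cE$ the following hold.
\begin{enumerate}
\item[$(a)$] If $J$ is a union of consecutive cells, and $r$ is monotone on $J$ and constant on each cell, then $\Lambda_J(r)\le\tau$.
\item[$(b)$] Every cell $I$ satisfies $\tau\le Y(I)\le3\tau$ and $Y(I)/8\le F(I)\le12\tau$. Moreover $F(\R\setminus\cR)\le6\tau$.
\item[$(c)$] For every interval $J\subseteq\cR$ and every monotone $r\colon J\to[1/2,2]$, we have $\Lambda_J(r)\le40\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part $(a)$ is a special case of Lemma~\ref{lem:lr}. A cell has between $b$ and $2b-1$ spacings, which gives the bounds on $Y(I)$. Taking $r=Y(I)/F(I)$ in $(a)$ gives $\kappa\{F(I)/Y(I)\}\le1$, so that $1/8\le F(I)/Y(I)\le4$. Taking a single term and $r=1/2$ in Lemma~\ref{lem:lr} gives $p_1,p_N\le2\tau+2\log(2)/N\le3\tau$.

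For $(c)$, at most two cells are partly covered by $J$, and each contributes at most $3\tau\log2+6\tau\le9\tau$. On each remaining cell replace $r$ by its supremum over the cell. This does not decrease $\int y\log r$. It increases $\int f_0r$ by at most $18\tau$, since the oscillations of $r$ over the cells sum to at most $3/2$. Now apply $(a)$.
\end{proof}

\subsection{The guarantee for every density}\label{app:main}

We work on $\cE$ until the end of the proof of Theorem~\ref{thm:main}. The first step is to show that $f_0$ crosses the level $c_j$ on every plateau by a definite amount. Let $e_j=(\sqrt{f_0}-\sqrt{c_j})_+$ for odd $j$ and $e_j=(\sqrt{c_j}-\sqrt{f_0})_+$ for even $j$.

\begin{lemma}\label{lem:cert}
For $1\le j\le2\hm-1$ we have $\int_{Q_j}e_j^2\ge\tau/C$. Moreover, for every nonnegative integrable $g$,
\begin{equation}\label{eq:count}
\hm\le2M(g)+Cd_H^2(f_0,g)/\tau .
\end{equation}
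\end{lemma}

\begin{proof}
Drop the index $j$, put $r=h/c$, and let $\|e\|$ be the $\mathbb L_2$ norm on $Q$. By Lemma~\ref{lem:outline}$(a)$,
\[
3\tau=c\int_Q(r\log r-r+1)=\int_Q\{y\log r-c(r-1)\}.
\]
The function $r$ has at most two monotone pieces on $Q$, so $\Lambda_Q(r)\le2\tau$. Subtracting,
\[
\tau\le\int_Q(f_0-c)(r-1)\le\int_Q\big(2\sqrt c\,e+e^2\big)|r-1| .
\]
Suppose that $r\le32$ on $Q$. Then $r\log r-r+1\ge(r-1)^2/64$, so that $c\int_Q(r-1)^2\le192\tau$. The Cauchy--Schwarz inequality gives $\tau\le2\sqrt{192\tau}\,\|e\|+31\|e\|^2$, and thus $\|e\|^2\ge\tau/C$. Otherwise $j$ is odd and $r>32$ on some bin $B\subseteq Q$. Then $F(B)\ge Y(B)/8\ge4c|B|$. Since $\sqrt{f_0}\le\sqrt c+e$, we have $\sqrt{F(B)}\le\sqrt{c|B|}+\|e\|$, and hence $\|e\|^2\ge F(B)/4\ge\tau/32$.

For \eqref{eq:count}, consider the $\hm-1$ convex hulls of $Q_{j-1}\cup Q_{j+1}$ with $j=2,4,\ldots,2\hm-2$. A point lies in at most two of them, so $g$ is unimodal on all but at most $2\{M(g)-1\}$. On such a hull, because $c_j<c_{j\pm1}$, one of the following holds: $g\le c_{j-1}$ on $Q_{j-1}$, or $g\ge c_j$ on $Q_j$, or $g\le c_{j+1}$ on $Q_{j+1}$. On the plateau $Q_i$ in question, $|\sqrt{f_0}-\sqrt g|\ge e_i$. Each plateau is used at most twice, so $\{\hm+1-2M(g)\}\tau/C\le2d_H^2(f_0,g)$.
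\end{proof}

We shall use two elementary inequalities. For $u\ge0$, $v>0$ and $\sigma=[\sqrt{u/v}\,]_{1/2}^2$,
\begin{equation}\label{eq:elem}
2u(1-1/\sigma)-v(\sigma^2-1)\ge\tfrac14\big(\sqrt u-\sqrt v\big)^2,\qquad \sqrt u\,|1-1/\sigma|\le\big|\sqrt u-\sqrt v\big| .
\end{equation}
Indeed, with $w=\sqrt{u/v}$, the left side of the first inequality divided by $v$ equals $3/4-2w^2$ for $w<1/2$, $(w-1)^2$ for $1/2\le w\le2$, and $w^2-3$ for $w>2$. The second holds because $\sigma$ lies between $1$ and $w$.

The next lemma is the main step. Although $\hh$ may be a poor estimate of $f_0$, the cone that it defines passes very close to $f_0$.

\begin{lemma}\label{lem:approx}
There is a bounded $g^*\in\cC$, vanishing outside $\cR$, with $d_H(f_0,g^*)\le C\omega(f_0)$.
\end{lemma}

\begin{proof}
Choose $g$ such that $H^2+\tau M(g)\le2\omega^2(f_0)$, where $H=d_H(f_0,g)$. Cut $\cR$ at the endpoints of the plateaus and of the at most $2M(g)$ monotone pieces of $g$. This gives $K\le4\hm+2M(g)$ intervals $J$, on each of which both $g$ and $\hh$ are monotone. Let $h_-$ and $h_+$ be the smallest and largest values of $\hh$ on $J$. Define $g^*$ on $J$ by
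\[
g^*=\begin{cases}[g]_{h_-}^{h_+}&\text{if $g$ and $\hh$ are both nondecreasing or both nonincreasing on $J$},\\ \hh&\text{otherwise},\end{cases}
\]
and put $g^*=0$ outside $\cR$. On each $J$, the function $g^*$ is monotone in the same direction as $\hh$ and takes values in $[h_-,h_+]$. Since $\hh\in\cC$, it follows that $g^*\in\cC$.

We compare $\hh$ with the competitor $h'=\hh\sigma^2$ on $\cR$, where $\sigma=[\sqrt{g/g^*}\,]_{1/2}^2$. We claim that on each $J$,
\begin{equation}\label{eq:three}
\text{$\sigma$ is monotone,}\qquad\text{$h'$ has at most three monotone pieces,}\qquad \hh(\sigma^2-1)\le g^*(\sigma^2-1).
\end{equation}
In the first case of the definition, $g/g^*=\min(g/h_-,1)\max(g/h_+,1)$ is monotone in the same direction as $\hh$, so $h'$ is monotone. Also $\sigma>1$ forces $g^*=h_+\ge\hh$, and $\sigma<1$ forces $g^*=h_-\le\hh$. In the second case $g$ and $\hh$ have opposite directions, so $g/\hh$ is monotone. Then $h'$ equals $\hh/4$, $g$ and $4\hh$ on three subintervals, and the last relation is an equality. This proves \eqref{eq:three}.

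Let $h''\in\mathcal H$ be obtained by averaging $h'$ over each cell. Since $y$ is constant on cells, Jensen's inequality gives $\ell(h'')\ge\ell(h')$. Treating each cell that contains a breakpoint between monotone pieces of $h'$ as a piece of its own, we see that $M(h'')\le6K$. The optimality of $h$ and Lemma~\ref{lem:outline}$(c)$ now give
\begin{equation}\label{eq:upper}
\ell(h')-\ell(\hh)\le42K\tau+6\hm\tau .
\end{equation}

For a bound in the other direction, apply Lemma~\ref{lem:cells}$(c)$ to $r=1/\sigma$ on each $J$. Together with \eqref{eq:three}, this yields
\[
\ell(h')-\ell(\hh)=\int_\cR\big\{2y\log\sigma-\hh(\sigma^2-1)\big\}\ge\int_\cR\big\{2f_0(1-1/\sigma)-g^*(\sigma^2-1)\big\}-80K\tau .
\]
Put $D^2=\int_\cR(\sqrt g-\sqrt{g^*})^2$. We have $|1-1/\sigma|\le1$ and $|f_0-g|\le(\sqrt{f_0}-\sqrt g)^2+2\sqrt g\,|\sqrt{f_0}-\sqrt g|$. By the second inequality in \eqref{eq:elem}, replacing $f_0$ with $g$ changes the last integral by at most $2H^2+4HD$. By the first,
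\[
\ell(h')-\ell(\hh)\ge\tfrac14D^2-2H^2-4HD-80K\tau\ge\tfrac18D^2-34H^2-80K\tau .
\]
Combining this with \eqref{eq:upper} and \eqref{eq:count} gives $D^2\le C\{H^2+\tau M(g)\}$. Finally, $d_H^2(f_0,g^*)\le F(\R\setminus\cR)+2H^2+2D^2\le C\omega^2(f_0)$.
\end{proof}

The following is a form of the error reduction property of isotonic regression (Robertson et al., 1988). We include a proof for our setting.

\begin{lemma}\label{lem:proj}
The projection $\bar f=\Pi\tf$ is a density, and $d_H(\bar f,g)\le d_H(\tf,g)$ for every bounded $g\in\cC$ with compact support.
\end{lemma}

\begin{proof}
The set $\cC\cap\mathbb L_2$ is a closed convex cone. Hence $\langle\tf-\bar f,u\rangle\le0$ for all its members $u$, with equality for $u=\bar f$. For $\varepsilon>0$, both $\min(\bar f,\varepsilon)$ and $(\bar f-\varepsilon)_+$ are members, and they sum to $\bar f$. Thus $\langle\tf-\bar f,\min(\bar f/\varepsilon,1)\rangle=0$, and letting $\varepsilon\downarrow0$ gives $\int\bar f\le1$. Taking $u$ to be the indicator of a large interval gives $\int\bar f\ge1$.

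For a sufficiently large constant $A$, the expression $\sqrt{g/(\bar f+\varepsilon)}+A\bar f$ is nondecreasing in the values of both $g$ and $\bar f$. It therefore belongs to $\cC\cap\mathbb L_2$, and so $\langle\tf-\bar f,\sqrt{g/(\bar f+\varepsilon)}\rangle\le0$. By concavity of the square root,
\[
\int\sqrt{g(\tf+\varepsilon)}\le\int\sqrt{g(\bar f+\varepsilon)}+\frac12\Big\langle\tf-\bar f,\sqrt{g/(\bar f+\varepsilon)}\Big\rangle\le\int\sqrt{g(\bar f+\varepsilon)} .
\]
Let $\varepsilon\downarrow0$ and use $\int\bar f=\int\tf$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$(i)$ By Lemma~\ref{lem:cert}, the set $Q_j\cap\{e_j>0\}$ has positive measure. Choose $\zeta_j\in Q_j$ dividing it into two parts of positive measure. The points $\zeta_j$ with even $j$ define a partition that is admissible for every member of $\cC$, and so for $\hf$. Consider the interval of this partition that contains the odd plateau $Q_j$. Within it, $f_0>c_j$ on part of $Q_j$, and $f_0<c_{j\pm1}<c_j$ on parts of the two neighbouring plateaus. If the interval is unbounded on one side, then $f_0<c_j$ on a set of positive measure on that side by integrability. Thus $f_0$ has a peak in every interval of the partition, and $S(f_0,\hf)=0$.

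In the same way, $f_0$ fails to be unimodal on each of the $\hm-1$ disjoint intervals $(\zeta_{j-1},\zeta_{j+1})$ with even $j$. A partition admissible for $f_0$ has a cut point in each of them, so $M(f_0)\ge\hm$.

$(ii)$ Let $I_1,I_2,I_3\subseteq W$ and $c$ be as in Definition~\ref{def:strength}, and suppose that $W$ contains no odd plateau. Then $W$ meets at most three plateaus, and $\hh$ has no peak in $W$. Hence one of the three intervals, say $I$ with average $\mu$, satisfies
\[
\mu<c\le\hh\ \text{ on }I\qquad\text{or}\qquad \hh\le c<\mu\ \text{ on }I .
\]
In the first case $I\subseteq\cR$, and we let $J$ be the union of the cells that meet $I$. In the second case let $J$ be the union, possibly empty, of the cells contained in $I$. Put $\sigma=[\sqrt{\mu/c}\,]_{1/2}^2$. In both cases $|F(J)-F(I)|\le30\tau$ by Lemma~\ref{lem:cells}$(b)$, and $\int_J\hh(\sigma^2-1)\le c|I|(\sigma^2-1)$.

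Let $h_1$ be obtained by averaging $h$ on the plateaus that meet $W$, so that $h_1=\hh$ on $J$. Let $h_2$ equal $\sigma^2h_1$ on $J$ and $h_1$ elsewhere. Then $M(h_2)\le\hm+2$, so optimality and Lemma~\ref{lem:outline}$(c)$ give $\ell(h_2)-\ell(h_1)\le14\tau+9\tau$. On the other hand, Lemma~\ref{lem:cells}$(a)$ with $r=1/\sigma$, followed by \eqref{eq:elem}, gives
\[
\ell(h_2)-\ell(h_1)\ge2F(J)(1-1/\sigma)-2\tau-c|I|(\sigma^2-1)\ge\tfrac14|I|\big(\sqrt\mu-\sqrt c\,\big)^2-62\tau .
\]
Thus $|I|(\sqrt\mu-\sqrt c)^2\le340\tau$, a contradiction.

$(iii)$ With $g^*$ from Lemma~\ref{lem:approx}, Lemma~\ref{lem:proj} gives
\[
d_H(f_0,\Pi\tf)\le d_H(f_0,g^*)+d_H(g^*,\tf)\le d_H(f_0,\tf)+2d_H(f_0,g^*).
\]
Since $d_H^2(\hf,\Pi\tf)\le\|\hf-\Pi\tf\|_1\le2/n\le\tau$, the first inequality follows.

Now let $A=\|f_0\|_\infty<\infty$. The function $\min(g^*,A)$ belongs to $\cC$, so $\|f_0-\Pi f_0\|_2\le2\sqrt A\,d_H(f_0,g^*)$. As $\Pi$ is a contraction, $\|f_0-\Pi\tf\|_2\le\|f_0-\tf\|_2+C\sqrt A\,\omega(f_0)$. By Lemma~\ref{lem:cells}$(b)$ we have $\hh\le8A$, and $\int\hh=(n-1)/N\ge1/3$. The second term of \eqref{eq:est} therefore adds at most $C\sqrt A/n$ to the loss.
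\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Since $d_H\le\sqrt2$ between densities and $\delta\le\tau$, Minkowski's inequality and Theorem~\ref{thm:main} give, for every $f_0$,
\begin{equation}\label{eq:risk}
\big\{\E\,d_H^2(f_0,\hf)\big\}^{1/2}\le\big\{\E\,d_H^2(f_0,\tf)\big\}^{1/2}+C\omega(f_0).
\end{equation}
This proves the first claim. For the second, choose disjoint neighbourhoods of the $m$ modes within the tolerances. Each contains a peak of positive strength. For large $n$, on $\cE$, each therefore contains a modal interval of $\hf$, and there are no others because $\hm\le m$. The PID loss is thus zero on $\cE$, and it is at most $n+m$ on the complement.
\end{proof}

\subsection{The minimax trade-off}\label{app:minimax}

Fix an infinitely differentiable function $\psi$ supported in $(0,1)$, with finitely many monotone pieces, $|\psi|\le1$ and $\int\psi=0$. Choose it so that each half of $(0,1)$ contains intervals $A_1<A_2<A_3$ with $\psi=-1$ on $A_2$ and $\psi=0$ on $A_1\cup A_3$. For $1\le t\le\log n$ and a constant $a_0>0$, put
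\[
k=\big\lfloor(a_0^2n/t)^{1/(2\alpha+1)}\big\rfloor,\qquad a=\sqrt{kt/n}\le a_0k^{-\alpha},\qquad \psi_j(x)=\psi(kx-j+1).
\]
For $1\le q\le k$ and $\xi\in\{0,1\}^q$, let $f_\xi=1+a\sum_{j=1}^q\xi_j\psi_j$ on $[0,1]$. If $a_0$ is small enough, then $f_\xi\in\cF_\alpha$. Moreover $M(f_\xi)\le C_0q$ for a constant $C_0$ depending only on $\psi$. The next lemma is an asymmetric version of Assouad's argument, in which one type of error costs risk and the other creates a spurious mode.

\begin{lemma}\label{lem:lower}
There is a constant $c_*>0$ such that every estimator with $\max_\xi\E_\xi d_H^2(f_\xi,\hf)\le c_*qt/n$ satisfies
\[
\max_\xi\E_\xi S(f_\xi,\hf)\ge\frac{qe^{-t}}{36},\qquad
\max_\xi P_\xi\big\{S(f_\xi,\hf)>0\big\}\ge\frac17\Big\{1-\exp\Big(-\frac{qe^{-t}}{72}\Big)\Big\}.
\]
\end{lemma}

\begin{proof}
Let $W_j=((j-1)/k,j/k)$. Put $\widehat\xi_j=1$ if $\hf$ fails to be unimodal on each of the two halves of $W_j$, and $\widehat\xi_j=0$ otherwise.

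If $\widehat\xi_j=1$, then every partition admissible for $\hf$ has a cut point inside each half, and hence an interval inside $W_j$. When $\xi_j=0$, the density $f_\xi$ is constant there. Therefore
\begin{equation}\label{eq:false}
S(f_\xi,\hf)\ge\#\{j:\xi_j=0,\ \widehat\xi_j=1\}.
\end{equation}
If $\widehat\xi_j=0$, then $\hf$ is unimodal on one half. On the rescaled copies of the $A_i$ in that half, either $\hf\le1-a/2$ throughout $A_1$ or throughout $A_3$, or $\hf\ge1-a/2$ throughout $A_2$. When $\xi_j=1$, we have $|\hf^{1/2}-f_\xi^{1/2}|\ge a/4$ on that copy. Since $a^2/k=t/n$, for a suitable $c_*$,
\begin{equation}\label{eq:missed}
d_H^2(f_\xi,\hf)\ge\frac{8c_*t}{n}\,\#\{j:\xi_j=1,\ \widehat\xi_j=0\}.
\end{equation}

Give $\xi$ the uniform prior. The risk assumption and \eqref{eq:missed} imply $\E\sum_j\widehat\xi_j\ge q/2-q/8$. The likelihood is $\prod_jZ_j^{\xi_j}$, where $Z_j=\prod_i\{1+a\psi_j(x_i)\}$. Under the posterior the $\xi_j$ are therefore independent, and $\xi_j=0$ has probability $1/(1+Z_j)$. For every $\xi$,
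\[
\E_\xi Z_j=\big(1+\xi_ja^2\|\psi\|_2^2/k\big)^n\le e^t,
\]
so $Z_j>8e^t$ has probability at most $1/8$. Let $G$ count the indices with $\widehat\xi_j=1$ and $Z_j\le8e^t$. Then $\E G\ge q/4$, and since $G\le q$, also $P(G\ge q/8)\ge1/7$. By \eqref{eq:false}, given the data, $S(f_\xi,\hf)$ stochastically dominates a binomial variable with parameters $G$ and $e^{-t}/9$. Both bounds follow.
\end{proof}

We also need the classical bounds
\begin{equation}\label{eq:classical}
R_n(\cF_\alpha)\ge n^{-2\alpha/(2\alpha+1)}/C,\qquad R_n(\cF_{\alpha,1})\ge n^{-2\beta/(2\beta+1)}/C,\quad \beta=\max(\alpha,1).
\end{equation}
Both follow from Assouad's lemma (Tsybakov, 2009, Section~2.7). For the first, use the family $f_\xi$ with $t=1$ and $q=k$. For the second, use the same family with $\beta$ in place of $\alpha$, and add $\theta(x-1/2)$ to each member. If $\theta>0$ and $a_0/\theta$ are small, the resulting densities are increasing on $[0,1]$ and belong to $\cF_{\alpha,1}$.

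\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
Put $T=\log(2+\nu_n/s)$, so that $T\le3\log n$.

\emph{Lower bound.} Let $A$ be a large constant. If $\nu_n/s\le A$, the bound follows from \eqref{eq:classical}. Otherwise take $t=T/4\ge1$ and $q=k$. Since $k\ge\nu_ne^{-t}/C$,
\[
ke^{-t}/36\ge\nu_n(2+\nu_n/s)^{-1/2}/C>s
\]
when $A$ is large enough. Lemma~\ref{lem:lower} now gives $R_n(\cF_\alpha,s)\ge c_*kt/n\asymp(T/n)^{2\alpha/(2\alpha+1)}$.

\emph{Upper bound.} Now let $t=T+t_0$, with a constant $t_0\ge1$ to be chosen, and let $k=\lceil(n/t)^{1/(2\alpha+1)}\rceil\le2\nu_n$. Take the projection estimator on polynomials of degree $d$ in each of $k$ regular bins. Let $u$ be its right-continuous version on $[0,1)$, truncated from below at $1/2$. Before truncation, the bias is uniformly at most $Ck^{-\alpha}$. Each of the $d+1$ Legendre coefficients in a bin is the mean of $n$ independent variables whose absolute values and variances are at most $Ck$. Since $kt/n\asymp k^{-2\alpha}$, Bernstein's inequality provides $\eta=Ck^{-\alpha}$ such that, in each bin,
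\[
P\big(\sup|u-f_0|>\eta\big)\le2(d+1)e^{-t}.
\]
Call a bin \emph{bad} if this event occurs. We also have $\E\|u-f_0\|_2^2\le C\eta^2$.

Put $z_0=0$, and let $z_{i+1}$ be the first point after $z_i$ at which $|u-u(z_i)|\ge3\eta$, as long as there is one. The sequence is finite because $u$ has bounded variation. Let $g$ equal $u(z_i)$ from $z_i$ up to the next point, or up to $1$, and put $\hf=g/\int g$. Then $|g-u|\le3\eta$, and $d_H(f_0,\hf)\le2d_H(f_0,g)\le C\|f_0-g\|_2$. The risk is thus at most $C\eta^2$, which has the required order.

Cut the line at those $z_i$ where the sequence $u(z_i)$ has an interior local minimum. This partition is admissible for $\hf$. Each of its intervals contains one point $z_i$ where the sequence has a local maximum, and $u(z_i)$ exceeds the value of $u$ at each finite endpoint by at least $3\eta$. If none of these points lies in a bad bin, the same holds for $f_0$ with $\eta$ in place of $3\eta$. Then $f_0$ has a peak in the interval, since it is continuous on $[0,1]$ and vanishes outside. Within a bin, $u$ has a bounded number of monotone pieces, so the bin contains a bounded number of local extrema of the sequence. Hence $S(f_0,\hf)$ is at most a constant times the number of bad bins, and
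\[
\E\,S(f_0,\hf)\le Cke^{-t}\le2Ce^{-t_0}s .
\]
The last constant $C$ depends only on $d$, so a large $t_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
Write $\rho=\min\{m\log(n)/n,\epsilon_n^2\}$ and let $\delta=n^{-2}$. For $f_0\in\cF_{\alpha,m}$, the choice $g=f_0$ gives $\omega^2(f_0)\le m\tau$. The positive part of a piecewise Taylor polynomial on $k$ regular bins gives $\omega^2(f_0)\le C(k^{-2\alpha}+k\tau)$ for every $k$. Hence $\omega^2(f_0)\le C\rho$.

By truncation and renormalization, any estimator is arbitrarily close in $d_H$ to a square integrable one. Use this as the pilot. The corrected estimator satisfies $\E\,S(f_0,\hf)\le n\delta\le s$, because $S\le\hm\le n$ always and $S=0$ on $\cE$. Taking the infimum over pilots in \eqref{eq:risk},
\begin{equation}\label{eq:sandwich}
R_n(\cF_{\alpha,m})^{1/2}\le R_n(\cF_{\alpha,m},s)^{1/2}\le R_n(\cF_{\alpha,m})^{1/2}+C\rho^{1/2}.
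\end{equation}

It remains to show that $R_n(\cF_{\alpha,m},s)\ge\rho/C$. Put $\gamma=1/(4\beta+2)$. If $m\le n^\gamma$, this follows from the second bound in \eqref{eq:classical}. If $m>n^\gamma$, apply Lemma~\ref{lem:lower} with $t=(\gamma/2)\log n$ and $q=\min(k,\lfloor m/C_0\rfloor)$. All $f_\xi$ then belong to $\cF_{\alpha,m}$, and $qe^{-t}\ge n^{\gamma/2}/C\to\infty$. For large $n$, an estimator with $\E\,S\le1$ throughout the class must therefore have maximal risk at least $c_*qt/n\asymp\rho$. The same holds for an estimator with $P(S>0)\le1/10$, as claimed in Remark~\ref{rem:prob}.

Finally, let $\alpha\ge1$. By \eqref{eq:classical} and Theorem~\ref{thm:frontier}, $R_n(\cF_{\alpha,m})\asymp\nu_n/n$ uniformly in $m$. Since
\[
\frac{\rho}{\nu_n/n}=\min\big\{m\log(n)/\nu_n,\ (\log n)^{2\alpha/(2\alpha+1)}\big\},
\]
the two limits follow from \eqref{eq:sandwich} and the lower bound just proved.
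\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arias-Castro, E. and Jiang, H. (2022). Fitting a multi-modal density by dynamic programming. arXiv:2207.11121.

Baraud, Y. and Birg\'e, L. (2016). Rho-estimators for shape restricted density estimation. \emph{Stochastic Processes and their Applications} 126, 3888--3912.

Bickel, P. J. and Fan, J. (1996). Some problems on the estimation of unimodal densities. \emph{Statistica Sinica} 6, 23--45.

Birg\'e, L. (1997). Estimation of unimodal densities without smoothness assumptions. \emph{Annals of Statistics} 25, 970--981.

Davies, P. L., Gather, U., Nordman, D. and Weinert, H. (2009). A comparison of automatic histogram constructions. \emph{ESAIM: Probability and Statistics} 13, 181--196.

Davies, P. L. and Kovac, A. (2004). Densities, spectral densities and modality. \emph{Annals of Statistics} 32, 1093--1136.

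Davies, P. L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. \emph{Annals of Statistics} 37, 2597--2625.

Donoho, D. L. (1988). One-sided inference about functionals of a density. \emph{Annals of Statistics} 16, 1390--1420.

D\"umbgen, L. and Walther, G. (2008). Multiscale inference about a density. \emph{Annals of Statistics} 36, 1758--1785.

Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. \emph{Annals of Probability} 11, 328--345.

Li, H., Munk, A., Sieling, H. and Walther, G. (2020). The essential histogram. \emph{Biometrika} 107, 347--364.

Mammen, E., Marron, J. S. and Fisher, N. I. (1992). Some asymptotics for multimodality tests based on kernel density estimates. \emph{Probability Theory and Related Fields} 91, 115--132.

Mammen, E., Marron, J. S., Turlach, B. A. and Wand, M. P. (2001). A general projection framework for constrained smoothing. \emph{Statistical Science} 16, 232--248.

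M\"uller, D. W. and Sawitzki, G. (1991). Excess mass estimates and tests for multimodality. \emph{Journal of the American Statistical Association} 86, 738--746.

Ranneby, B. (1984). The maximum spacing method. An estimation method related to the maximum likelihood method. \emph{Scandinavian Journal of Statistics} 11, 93--112.

Riedel, K. S. (1997). Piecewise convex function estimation: pilot estimators. \emph{Annals of Statistics} 25, 2592--2606.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). \emph{Order Restricted Statistical Inference}. Wiley.

Scott, D. W. (1992). \emph{Multivariate Density Estimation}. Wiley.

Simensen, O. H., Christensen, D. and Hjort, N. L. (2025). Random irregular histograms. arXiv:2505.22034.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. \emph{Transactions of the American Mathematical Society} 82, 323--339.

Stout, Q. F. (2008). Unimodal regression via prefix isotonic regression. \emph{Computational Statistics and Data Analysis} 53, 289--297.

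Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\endgroup
\end{document}
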